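\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Ancillas and Adaptivity Together Speed Up the Tomography of Flat Entanglement-Breaking Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can ancillas or adaptivity lower the cost of learning a quantum channel with incoherent measurements? For the class of all channels the answer is known to be no. We exhibit a convex, unitarily invariant class on which each resource alone saves at most a constant factor, while the two together save a polynomial factor. The class consists of the entanglement-breaking channels that are flat, meaning that the Choi state has operator norm at most $2/(\din\dout)$. Fix a small constant error in diamond norm and let $\dout^2\le\din\le\dout^{O(1)}$. The optimal number of channel uses is $\Theta(\din^3\dout^2)$ for non-adaptive ancilla-assisted strategies, and also for adaptive ancilla-free strategies. For adaptive ancilla-assisted strategies it is $\din^3\dout^{1+o(1)}$.
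\end{abstract}

In incoherent process tomography, a learner uses an unknown channel $\cN:\C^{\din\times\din}\to\C^{\dout\times\dout}$ once per step, measures at once, and keeps only classical data. Oufkir \cite{Ouf23} proved that non-adaptive strategies need $\tilde\Theta(\din^3\dout^3/\eps^2)$ steps to learn $\cN$ to within $\eps$ in diamond norm, with or without an ancilla, and asked whether adaptivity helps. Bravo-Prieto, Gong and Mele \cite{BGM26} proved that it does not. So the simplest experiment, a random pure input followed by a measurement in a random basis, is optimal.

One might expect this experiment to remain optimal for very noisy channels with no preferred basis, especially if they destroy all entanglement with the ancilla. We show that this is false. Call a channel \emph{flat} if its Choi state is at most twice the maximally mixed state. The hard instances of \cite{Ouf23,BGM26} are flat, so flatness alone does not change the complexity. We add the promise that the channel is entanglement-breaking, that is, it measures its input and prepares a state depending on the outcome. Both the measurement and the prepared states are unknown.

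\textbf{Contribution} We determine the dimension exponents for learning flat entanglement-breaking channels in all four incoherent models, when $\eps$ is a small constant and $\dout^2\le\din\le\dout^{O(1)}$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & ancilla-free & ancilla-assisted\\\hline
non-adaptive & $\Theta(\din^3\dout^2)$ & $\Theta(\din^3\dout^2)$\\
adaptive & $\Theta(\din^3\dout^2)$ & $\din^3\dout^{1+o(1)}$
\end{tabular}
\end{center}
All the lower bounds come from one family of channels (Theorem~\ref{thm:lower}). It attaches a random input subspace to every pair of output basis vectors. A non-adaptive strategy does not know these subspaces, and an ancilla-free strategy cannot exploit them even when it knows them. A variant of the algorithm of \cite{Ouf23} matches three entries of the table, for all entanglement-breaking channels (Theorem~\ref{thm:simple}).

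Our main result is the algorithm for the fourth entry (Theorem~\ref{thm:main}). It studies the channel on a sequence of random input subspaces of growing dimension. The data from each stage determine the joint measurements on ancilla and output that are used at the next stage. We count channel uses only and make no claim about running time.

\textbf{Related work} The closest results are \cite{Ouf23,BGM26}, whose upper bounds build on \cite{SKKG22}. Chen and Oufkir \cite{CO26} obtain $\tilde\Theta(\din\dout r^2/\eps^2)$ for Kraus rank $r$ with an adaptive ancilla-assisted algorithm, and leave open whether the ancilla is needed. Flat channels have $r\ge\din\dout/2$, so this gives no saving here. An ancilla is known to help for Pauli channels \cite{CZSJ22,FOF23}. There the Choi state is diagonal in a known basis, and the advantage needs no adaptivity \cite{TY24}. Ancillas \cite{Sac05} and adaptivity \cite{HHLW10} can also help to distinguish two known entanglement-breaking channels.

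Several ideas below are borrowed. The lower bound uses Assouad's method with the information summed over coordinates, as in \cite{ACST23}; Fisher information plays the same role in \cite{CO26}. Lemma~\ref{lem:norm} is a weighted form of atomic norm duality \cite{CRPW12}. The algorithm uses boosting \cite{FS97}, randomized low-rank approximation \cite{HMT11}, and an uncertainty principle for two bases \cite{DH01}. Its growth by stages is inspired by the Goldreich--Levin algorithm \cite{GL89}.

\section{Preliminaries}

We write $a=\din$, $b=\dout$ and $D=ab$, and assume $a,b\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line. The Schatten norms are $\|\cdot\|_p$, the Euclidean norm of a vector is $\|\cdot\|$, and $\langle A,B\rangle=\tr(A^\dagger B)$.

The Choi state of $\cN$ is $J=(\id\otimes\cN)(\proj\Psi)$, where $\ket\Psi=a^{-1/2}\sum_i\ket{ii}$. The channel is entanglement-breaking if and only if $J$ is separable \cite{HSR03}, and it is flat if $J\preceq2I/D$. Both properties are preserved by convex combinations and by unitaries on the input and the output.

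A pure input with an ancilla of dimension $q$ is proportional to $(T^\dagger\otimes I)\ket\Psi$ for some $T\in\C^{a\times q}$. It produces the state
\begin{equation}\label{eq:output}
a\,(T^\dagger\otimes I)J(T\otimes I)/\|T\|_2^2 .
\end{equation}
Consequently the diamond distance satisfies
\begin{equation}\label{eq:diamond}
d_\diamond(\cN,\cN')=a\max_\rho\big\|(\sqrt\rho\otimes I)(J-J')(\sqrt\rho\otimes I)\big\|_1\ \ge\ \|J-J'\|_1,
\end{equation}
where $\rho$ ranges over states on $\C^a$. For Hermitian $M$ we put $\|M\|_\times=\max|(u\otimes v)^\dagger M(u\otimes v)|$, the maximum being over unit vectors $u\in\C^a$ and $v\in\C^b$.

\paragraph{Strategies} At each of $N$ steps, an ancilla-assisted strategy prepares a state of a fresh ancilla and the input, applies $\id\otimes\cN$, and measures both systems with a finite POVM. An ancilla-free strategy does the same with a trivial ancilla. Private randomness is allowed. The strategy is non-adaptive if its states and POVMs do not depend on earlier outcomes. It \emph{learns} a class with error $\eps$ if, for every $\cN$ in the class, it returns with probability at least $2/3$ a channel within diamond distance $\eps$ of $\cN$.

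\paragraph{Probabilistic tools} The unit sphere of $\C^d$ has a $\zeta$-net of size $(1+2/\zeta)^{2d}$. We lose at most a factor $2$ by maximizing the modulus of a Hermitian form over a $1/4$-net, or $\|My\|$ over a $1/2$-net. A $p\times q$ matrix of independent uniform signs has operator norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ \cite[Ch.~4]{Ver18}.

A \emph{sketch of width $m$} is an $a\times m$ matrix of independent centered complex Gaussians of variance $1/m$. A matrix $H\in\C^{a\times m}$ is \emph{tame} if $\|H\|_\infty^2\le16a/m$. This includes vectors, for which $m=1$. Let $H$ be a sketch of width $m\le4a$ and let $M$ be a fixed matrix with $a$ rows. Each of the following holds with probability at least $1-Ce^{-cm}$.
\begin{itemize}
\item[(G1)] $H$ and all columns of $\sqrt mH$ are tame. If $m=4a$, then also $HH^\dagger\succeq I/16$.
\item[(G2)] $\|H^\dagger M\|_2\le2\|M\|_2$.
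\item[(G3)] For all $x$, $\ \big|\|H^\dagger Mx\|-\|Mx\|\big|\le\frac12\|Mx\|+C\|M\|_2\|x\|/\sqrt m$.
\end{itemize}
The first two follow from the usual singular value and Bernstein bounds \cite{AS17,Ver18}. For (G3), write $M=M_1+M_2$, where $M_1$ keeps the $\lfloor cm\rfloor$ largest singular values. On the range of $M_1$, the map $H^\dagger$ preserves norms up to a factor $1\pm1/2$. Moreover $\|M_2\|_\infty\le C\|M\|_2/\sqrt m$, and Chevet's inequality with Gaussian concentration gives $\|H^\dagger M_2\|_\infty\le C(\|M_2\|_\infty+\|M_2\|_2/\sqrt m)$.

We also use the following form of covariance estimation.
\begin{itemize}
\item[(Cov)] Let $\xi\in\C^d$ be random, and suppose that $x^\dagger\xi$ has subexponential norm at most $C$ for all unit $x$. Then the empirical second moment of $S=O(d\log^3(2d))$ independent copies is within $1/2$ of $\E\xi\xi^\dagger$ in operator norm, with probability at least $0.99$.
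\end{itemize}
Indeed, the matrix Rosenthal inequality \cite[Theorem~I]{Tro16} bounds the expected error by $C\sqrt{d\log(2d)/S}+Cd\log(2d)\log^2(2S)/S$.

\section{Lower bound}

We first show that neither resource is enough on its own, and we limit what the two can achieve together.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that the following holds for $a\ge b\log_2b$ and $0<\eps\le\eps_0$. Every strategy that learns the flat entanglement-breaking channels with error $\eps$ has
\[
N=\Omega\left(\min\left\{\frac{a^3b}{\eps^6},\frac{a^3b^3}{\eps^2}\right\}\right).
\]
If the strategy is non-adaptive, or if it is ancilla-free, then
\[
N=\Omega\left(\min\left\{\frac{a^3b^2}{\eps^4},\frac{a^3b^3}{\eps^2}\right\}\right).
\]
\end{theorem}

\begin{proof}
Put
\[
n=\lfloor a/2\rfloor,\qquad \lambda_0=\min\{b,\eps_0/\eps^2\},\qquad s=\lceil\lambda_0n/b\rceil,\qquad\lambda=bs/n.
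\]
Since $n\ge a/3\ge b/3$, we have $1\le s\le n$ and $1\le\lambda_0\le\lambda\le4\lambda_0$.

For every pair $e=\{o,o'\}$ of distinct output indices, let $E_e$ be an isometry from $\C^s$ into the span of $\ket1,\dots,\ket n$ in $\C^a$. We require
\begin{equation}\label{eq:spread}
\Big\|\sum_{e\in S}E_eE_e^\dagger\Big\|_\infty\le C\lambda\quad\text{for every set $S$ of at most $b$ pairs.}
\end{equation}

\begin{lemma}\label{lem:spread}
Independent Haar isometries satisfy \eqref{eq:spread} with probability at least $1/2$.
\end{lemma}
\begin{proof}
For a unit vector $x\in\C^n$, the variable $\beta=\|E_e^\dagger x\|^2$ has the law of $\Gamma_s/\Gamma_n$, where $\Gamma_j$ are the partial sums of independent standard exponentials. This ratio is independent of $\Gamma_n$, so $\E[\Gamma_s\mid\beta]=n\beta$. Jensen's inequality gives $\E e^{n\beta/2}\le2^s$. Hence $\sum_{e\in S}\|E_e^\dagger x\|^2$ exceeds $C\lambda/2$ with probability at most $2^{bs}e^{-Cbs/4}$. Take a union bound over $9^{2n}$ net points and at most $b^{2b}$ sets $S$, using $bs\ge n\ge(b\log_2b)/3$.
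\end{proof}

Fix isometries satisfying \eqref{eq:spread}. For $l=(e,j,i)$ with $e=\{o,o'\}$, $j\le s$ and $i\le n$, define
\[
A_l=\frac1{\sqrt n}\Big(E_e\ket j\bra{n+i}+\ket{n+i}\bra jE_e^\dagger\Big)\otimes\sigma_e,
\qquad\sigma_e=\ket o\bra{o'}+\ket{o'}\bra o .
\]
These $M=\binom b2sn\ge c\lambda a^2b$ matrices are orthogonal, and $\|A_l\|_2^2=4/n$. For $z\in\{\pm1\}^M$, put $Z_e=n^{-1/2}\sum_{j,i}z_{(e,j,i)}\ket{n+i}\bra j$ and
\[
A_z=\sum_lz_lA_l=\sum_e(E_eZ_e^\dagger+Z_eE_e^\dagger)\otimes\sigma_e,\qquad
J_z=\frac{I+\theta A_z}{D},\qquad\theta=\frac{C_1\eps}{\sqrt\lambda}.
\]

\begin{lemma}\label{lem:family}
For a large enough constant $C_1$ and a small enough $\eps_0$, there is a set of \emph{valid} vectors, containing at least $99\%$ of $\{\pm1\}^M$, with two properties.
\begin{itemize}
\item[(i)] If $z,z'$ are valid and differ in at least $M/10$ coordinates, then $\|J_z-J_{z'}\|_1>2\eps$.
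\item[(ii)] If $z$ is valid, then $J_z$ is a separable Choi state and $\frac12I\preceq DJ_z\preceq\frac32I$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $z$ valid if
\[
\|A_z\|_4^4\le C\lambda^2D\qquad\text{and}\qquad\Big\|\sum_{e\ni o}Z_eZ_e^\dagger\Big\|_\infty\le C\lambda\quad\text{for all }o.
\]
Let $P$ project onto the span of $\ket{n+1},\dots,\ket{2n}$. By \eqref{eq:spread},
\[
\sum_lA_l^2=\sum_o\sum_{e\ni o}\Big(E_eE_e^\dagger+\frac snP\Big)\otimes\proj o\preceq C\lambda I.
\]
Thus $\E_z\tr A_z^4\le3\tr(\sum_lA_l^2)^2\le C\lambda^2D$, and Markov's inequality handles the first condition. The second concerns $b$ sign matrices of size $n\times(b-1)s$, and follows from their norm bound with $t=C\sqrt{bs}$. So $99\%$ of all vectors are valid for suitable constants.

In (i), the matrix $B=A_z-A_{z'}$ has $\|B\|_2^2\ge16M/(10n)\ge c\lambda D$. H\"older's inequality gives
\[
\|B\|_1\ge\|B\|_2^3/\|B\|_4^2\ge c\sqrt\lambda D.
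\]
This proves (i) for a constant $C_1$ that does not depend on $\eps_0$.

For (ii), let $S_e=E_eE_e^\dagger+Z_eZ_e^\dagger$ and $\ket{\pm_e}=(\ket o\pm\ket{o'})/\sqrt2$. Then
\[
\frac I2+\theta A_z=\theta\sum_{e,\pm}(E_e\pm Z_e)(E_e\pm Z_e)^\dagger\otimes\proj{\pm_e}
+\sum_o\Big(\frac I2-\theta\sum_{e\ni o}S_e\Big)\otimes\proj o .
\]
We have $\theta\lambda\le2C_1\sqrt{\eps_0}$. So for small $\eps_0$, every term is a tensor product of positive semidefinite matrices. The same holds for $-z$. Together with $\tr_2A_z=0$, this proves (ii).
\end{proof}

We now bound the information gained in one step. We may assume that inputs are pure and POVM elements have rank one, because a strategy can ignore the extra labels that these refinements produce. By \eqref{eq:output}, outcome $x$ then has probability $w_x\,\phi_x^\dagger(DJ_z)\phi_x$. The unit vectors $\phi_x$ and the probability vector $(w_x)$ depend only on the chosen input and POVM.

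For a unit vector $\phi=\sum_o\phi^{(o)}\otimes\ket o$, expanding $A_l$ and summing over $i,j$ gives
\begin{equation}\label{eq:F}
\sum_l(\phi^\dagger A_l\phi)^2\le\frac8nF(\phi),\qquad
F(\phi):=\sum_{o\ne o'}\|E_{\{o,o'\}}^\dagger\phi^{(o)}\|^2\,\|\phi^{(o')}\|^2 .
\end{equation}
Let $\bar F_z$ be the expectation under $J_z$ of $\sum_xw_xF(\phi_x)$, averaged over the $N$ steps. Let $\bar F$ be its maximum over valid $z$.

\begin{lemma}\label{lem:info}
We always have $\bar F\le1$. For a non-adaptive or an ancilla-free strategy, there are isometries satisfying \eqref{eq:spread} for which $\bar F\le C\lambda/b$.
\end{lemma}
\begin{proof}
The first claim holds because $F(\phi)\le1$.

For a non-adaptive strategy, the law of $(w_x,\phi_x)_x$ does not depend on $z$ or on the isometries. The Haar average of $F(\phi)$ is at most $s/n=\lambda/b$. So $\bar F\le4\lambda/b$ with probability at least $3/4$, and we intersect this event with that of Lemma~\ref{lem:spread}.

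At any step of an ancilla-free strategy, $\phi_x=u\otimes\varphi_x$, where $u$ does not depend on $x$ and $\sum_xw_x\varphi_x\varphi_x^\dagger=I/b$. The matrix $B_{oo'}=b\sum_xw_x|\varphi_{x,o}|^2|\varphi_{x,o'}|^2$ is doubly stochastic, and
\[
\sum_xw_xF(\phi_x)=\frac1b\sum_{o\ne o'}B_{oo'}\|E_{\{o,o'\}}^\dagger u\|^2 .
\]
By Birkhoff's theorem it suffices to bound the right side when $B$ is a permutation matrix. Such a matrix involves at most $b$ pairs, each at most twice, so \eqref{eq:spread} gives the claim.
\end{proof}

Let $P_z$ be the law of the transcript under $J_z$, and let $z^l$ be $z$ with coordinate $l$ flipped. Decode the learner's output to the valid $\hat z$ whose Choi state is closest in trace norm. By Lemma~\ref{lem:family}(i) and \eqref{eq:diamond}, for valid $z$ the expected fraction of wrong coordinates is at most $\frac13+\frac23\cdot\frac1{10}=0.4$.

Take $z$ and $l$ uniformly at random, and let $\chi$ indicate that both $z$ and $z^l$ are valid. Then $\E\chi\ge0.98$. When $\chi=1$, the error probabilities of $\hat z_l$ under $P_z$ and $P_{z^l}$ sum to at least $1-\mathrm{TV}(P_z,P_{z^l})$. Averaging gives $\E[\chi\,\mathrm{TV}(P_z,P_{z^l})]\ge0.18$. By Pinsker's inequality, $\E[\chi\,\mathrm{KL}(P_z\|P_{z^l})]\ge0.06$.

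In the other direction, use the chain rule and bound the divergence of each step by its chi-square divergence. Since $DJ_{z^l}\succeq I/2$, the latter is at most $8\theta^2\sum_xw_x(\phi_x^\dagger A_l\phi_x)^2$. The history has law $P_z$ for every $l$, so we can sum over $l$ and apply \eqref{eq:F}:
\[
0.06\,M\le\frac{64\,\theta^2N\bar F}{n},\qquad\text{hence}\qquad N\ge\frac{c\lambda^2a^3b}{\eps^2\bar F}.
\]
Lemma~\ref{lem:info} and $\lambda=\Theta(\min\{b,\eps^{-2}\})$ give both bounds.
\end{proof}

\section{Upper bound}

The algorithm of \cite{Ouf23} controls the diamond distance through the operator norm of the Choi error. For entanglement-breaking channels, it is enough to control this error on product vectors.

\begin{lemma}\label{lem:norm}
If $\cN$ and $\cN'$ are entanglement-breaking, then $d_\diamond(\cN,\cN')^2\le2D\,\|J-J'\|_\times$.
\end{lemma}
\begin{proof}
Let $\Delta=J-J'$, fix a state $\rho$, and put $Q=\rho^{1/4}\otimes I$. H\"older's inequality gives
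\[
\|Q^2\Delta Q^2\|_1^2\le\|Q\|_4^4\,\|Q\Delta Q\|_2^2=b\,\tr(\Delta\,Q^2\Delta Q^2).
\]
Both $Q^2JQ^2$ and $Q^2J'Q^2$ are separable and have trace $1/a$. So the right side is at most $(2b/a)\|\Delta\|_\times$. Now use \eqref{eq:diamond}.
\end{proof}

\begin{theorem}\label{thm:simple}
For $0<\eps\le1$, a non-adaptive ancilla-free strategy learns the entanglement-breaking channels with error $\eps$ using $N=O(a^2b^2(a+b)/\eps^4)$ steps.
\end{theorem}
\begin{proof}
Send a Haar vector $\psi$, measure in a Haar basis, and call the outcome vector $\varphi$. By \cite[Lemmas~3.4 and~3.5]{Ouf23}, the matrix
\[
\big((a+1)\bar\psi\bar\psi^\dagger-I\big)\otimes\big((b+1)\varphi\varphi^\dagger-I\big)
\]
has mean $J$. Its quadratic form at a unit vector $u\otimes v$ is a product of two factors and has modulus at most $D$. The first factor has second moment at most $C$. Given $\psi$, so does the second. This follows from Cauchy--Schwarz, since the density $b\,\varphi^\dagger\cN(\psi\psi^\dagger)\varphi$ of $\varphi$ has Haar second moment at most $2$.

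Let $\hat J$ be the average of $N$ samples. Bernstein's inequality on a product of two $1/4$-nets gives $\|\hat J-J\|_\times\le\eps^2/(4D)$ with probability at least $2/3$. Return the entanglement-breaking channel whose Choi state is closest to $\hat J$ in this norm, and apply Lemma~\ref{lem:norm}.
\end{proof}

By \cite[Theorem~2]{BGM26}, $O(a^3b^3/\eps^2)$ non-adaptive ancilla-free steps suffice for arbitrary channels. So the second bound of Theorem~\ref{thm:lower} is tight throughout its range. We now beat it by using both resources.

\begin{theorem}\label{thm:main}
For every integer $k\ge1$ and $0<\eps\le1$, an adaptive ancilla-assisted strategy learns the flat entanglement-breaking channels with error $\eps$ using
\[
N=O_k\left(b^{1/k}\,\frac{a^3b+a^2b^3}{\eps^8}\,\log^9\frac{ab}{\eps}\right)
\]
incoherent measurements.
\end{theorem}

Since $k$ is arbitrary, the three theorems give the table in the introduction. The rest of this section proves Theorem~\ref{thm:main}.

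\paragraph{Notation and plan} Let $X=DJ$, so that $0\preceq X\preceq2I$. For $W\in\C^{b\times b}$, $g\in\C^a$ and $H\in\C^{a\times m}$, define
\[
X[W]=\tr_2\big(X(I\otimes W^\dagger)\big),\qquad X_v=X[vv^\dagger],\qquad
R(g,H)=(g^\dagger\otimes I)X(H\otimes I)\in\C^{b\times mb}.
\]
Then $X[W]^\dagger=X[W^\dagger]$ and
\begin{equation}\label{eq:entries}
g^\dagger X[W]h=\langle W,R(g,h)\rangle,\qquad g^\dagger X_vHy=\langle v(y\otimes v)^\dagger,R(g,H)\rangle .
\end{equation}
Fix a $1/4$-net $\cV$ of the unit sphere of $\C^b$ with $|\cV|\le9^{2b}$, and an accuracy $\delta\in(0,1]$. We will estimate every $X_v$, $v\in\cV$, to within $O(\delta)$ in operator norm. From now on, constants in $O(\cdot)$ may depend on $k$.

Let $m_0=\lceil C_k(b+a/b)\rceil$ for a large constant $C_k$. If $m_0\ge a$, then Theorem~\ref{thm:simple} already gives the claim, so assume $m_0<a$. All sketches below have width between $m_0$ and $4a$. An event is \emph{likely} if it fails with probability at most $e^{Cb-cm_0}$. Our unit of cost is
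\[
N_0=D^2m_0\,\delta^{-4}\log^8D,\qquad\text{where}\qquad a^3b\le D^2m_0=O(a^3b+a^2b^3).
\]

Let $(F_v)_{v\in\cV}$ be unknown $a\times m$ matrices. A \emph{$(\delta',\gamma)$-reader} for $(F_v)$ is a procedure that receives a vector $g$, uses the channel, and returns estimates of $g^\dagger F_vy$ for all $v\in\cV$ and all unit $y$. We require that, for each fixed $(v,y)$ and a standard complex Gaussian $g$, the error exceeds $\delta'$ with probability at most $\gamma$. The \emph{cost} of the reader is its number of channel uses per call. Every $\gamma$ below is a constant depending only on $k$. By taking $C_k$ large, we may assume that $g$ is tame except with probability $\gamma/2$. Our procedures return zero when $g$ is not tame.

We will build readers of cost $O(N_0/m)$ for $(X_vH)$, for sketches $H$ of growing width $m$. Each stage widens the sketch while keeping the cost (Lemma~\ref{lem:widen}), and then lowers the cost (Lemma~\ref{lem:boost}). Algorithm~\ref{alg} assembles these steps.

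\begin{algorithm}[ht]
\caption{Adaptive ancilla-assisted learning of a flat entanglement-breaking channel.}\label{alg}
\begin{algorithmic}
\State Set $m_j=\lceil m_0(4a/m_0)^{j/k}\rceil$ for $0\le j\le k$. Run the experiment of Lemma~\ref{lem:split}.
\Procedure{Build}{$j$}
\If{$j=0$}
\State Draw a sketch $K$ of width $m_0$. Make a reader for $(X_vK)$ from Lemma~\ref{lem:measure}(c).
\Else
\State Run \textsc{Build}$(j-1)$ twice, independently. Draw a sketch $K$ of width $m_j$.
\State Make a reader for $(X_vK)$ by Lemma~\ref{lem:widen}, and lower its cost by Lemma~\ref{lem:boost}.
\EndIf
\State \Return $K$ and its reader.
\EndProcedure
\State Obtain $H$ and its reader from \textsc{Build}$(k)$. Draw a new sketch $K$ of width $4a$.
\State Estimate every $K^\dagger X_vH$ by Lemma~\ref{lem:read}. Apply pseudoinverses to get estimates $\hat X_v$.
\State \Return an entanglement-breaking channel whose $X'=DJ'$ minimizes $\max_{v\in\cV}\|X'_v-\hat X_v\|_\infty$.
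\end{algorithmic}
\end{algorithm}

\paragraph{The measurement} An \emph{atom} is a matrix $\alpha=vw^\dagger$ with unit vectors $v\in\C^b$ and $w\in\C^{mb}$. Every use of the channel has the following form. It estimates $\langle\alpha,R(g,H)\rangle$ cheaply for most atoms of any given distribution.

\begin{lemma}\label{lem:measure}
Let $1\le m\le4a$, let $\eta>0$, and let $\nu$ be a finitely supported distribution on atoms. From these data one can compute an orthogonal projection $L_\nu$ on $\C^{b\times mb}$ and a function $V_\nu\ge0$ on atoms such that
\[
\E_{\alpha\sim\nu}V_\nu(\alpha)\le\frac{Ca^3b\log^8D}{m\eta^2}
\]
and the following hold.
\begin{itemize}
\item[(a)] For any tame $g,H$, one use of the channel yields a matrix $\hat R$ with $\E\hat R=L_\nu R(g,H)$ and $\E|\langle\alpha,\hat R\rangle|^2\le V_\nu(\alpha)$ for every atom $\alpha$.
\item[(b)] We have $\E_{\alpha\sim\nu}\E_R|\langle\alpha,R-L_\nu R\rangle|^2\le\eta^2$ for every random matrix $R$ such that
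\begin{equation}\label{eq:energy}
\E\|PRQ\|_2^2\le64D\min\Big\{\frac{\tr P}{b},\frac{\tr Q}{mb}\Big\}\quad\text{for all orthogonal projectors }P,Q.
\end{equation}
\item[(c)] For any tame $g,H$, one use can instead yield an unbiased estimate $\hat R$ of $R(g,H)$ with $\|\hat R\|_2\le CDb\sqrt m$ and $\E|\langle A,\hat R\rangle|^2\le CD^2\|A\|_2^2$ for every $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Use the input \eqref{eq:output} with $T=[g,H]$, and keep the output with probability $\|T\|_2^2/(32a)\le1$. This prepares the subnormalized state
\[
\sigma=\frac{(T^\dagger\otimes I)X(T\otimes I)}{32D}\quad\text{on }\C^b\oplus\C^{mb}.
\]
Its upper right block is $R(g,H)/(32D)$. By flatness, its diagonal blocks are at most $I/b$ and $I/(mb)$.

Let $P_0$ be the spectral projector of $b\,\E_\nu vv^\dagger$ for $[0,1]$, and let $P_i$ be the one for $(2^{i-1},2^i]$, $i\ge1$. Define $Q_j$ in the same way from $mb\,\E_\nu ww^\dagger$. Then $\tr P_i\le2^{1-i}b$ and $\tr Q_j\le2^{1-j}mb$. The number $B$ of pairs $(i,j)$ with $P_i,Q_j\ne0$ is at most $C\log^2D$. For each such pair, put
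\[
\alpha_{ij}=P_i\alpha Q_j,\qquad\Lambda_{ij}(A)=\E_\nu\,\alpha_{ij}\langle\alpha_{ij},A\rangle,\qquad t_{ij}=2^{\max\{i,j\}}.
\]
The operator $\Lambda_{ij}$ is positive semidefinite and has trace at most $1$. Let $\tau=\eta^2/(128B^2D)$, and let $\Pi_{ij}$ be the spectral projection of $\Lambda_{ij}$ for $[\tau t_{ij},\infty)$. Its rank is at most $1/(\tau t_{ij})$. Let $\Gamma_{ij}$ be the inverse of $\Lambda_{ij}$ on the range of $\Pi_{ij}$, extended by zero. Different pairs $(i,j)$ concern orthogonal blocks, so $L_\nu=\sum_{i,j}\Pi_{ij}$ is an orthogonal projection.

For (b), Cauchy--Schwarz over the blocks bounds the mean square error by
\[
B\sum_{i,j}\tau t_{ij}\,\E\|P_iRQ_j\|_2^2\le128B^2D\tau=\eta^2 .
\]

For (a), first fix $(i,j)$. For an atom $\alpha=vw^\dagger$ and a fourth root of unity $\omega$, let
\[
\phi_{\alpha,\omega}=\sqrt{2^{-i}b}\,P_iv\ \oplus\ \omega\sqrt{2^{-j}mb}\,Q_jw .
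\]
The operators $\frac14\nu(\alpha)\phi_{\alpha,\omega}\phi_{\alpha,\omega}^\dagger$ sum to at most $I$, so we complete them to a POVM and measure $\sigma$. With $\kappa=\sqrt{2^{-i-j}mb^2}/(32D)$, we have
\[
\phi_{\alpha,\omega}^\dagger\sigma\phi_{\alpha,\omega}\le2(2^{-i}+2^{-j}),\qquad
\frac14\sum_\omega\bar\omega\,\phi_{\alpha,\omega}^\dagger\sigma\phi_{\alpha,\omega}=\kappa\langle\alpha_{ij},R(g,H)\rangle .
\]
On outcome $(\alpha,\omega)$ set $\hat R_{ij}=\kappa^{-1}\bar\omega\,\Gamma_{ij}\alpha_{ij}$. In all other cases set $\hat R_{ij}=0$. Then
\[
\E\hat R_{ij}=\Pi_{ij}R(g,H),\qquad
\E|\langle A,\hat R_{ij}\rangle|^2\le\frac{Ca^2}{m}\,t_{ij}\langle A,\Gamma_{ij}A\rangle .
\]
Now choose $(i,j)$ uniformly and return $\hat R=B\hat R_{ij}$. This gives (a) with
\[
V_\nu(\alpha)=\frac{CBa^2}{m}\sum_{i,j}t_{ij}\langle\alpha,\Gamma_{ij}\alpha\rangle .
\]
Since $\E_\nu\langle\alpha,\Gamma_{ij}\alpha\rangle$ is the rank of $\Pi_{ij}$, we get $\E_\nu V_\nu\le CB^2a^2/(m\tau)$, which is the stated bound.

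For (c), use the same POVM for the uniform distribution on matrix units. There is one block, $\Lambda_{00}=\id/(mb^2)$, and we take $\Pi_{00}=\id$.
\end{proof}

\paragraph{Lowering the cost of a reader} Boosting turns the guarantee for most atoms into a guarantee for each atom. It needs only a small number of calls to an expensive reader.

\begin{lemma}\label{lem:boost}
Let $H$ be a sketch of width $m$ and let $\delta'\ge\delta$. Suppose we have a $(\delta',\gamma)$-reader for $(X_vH)$. With $O(m\log(D/\delta))$ calls to it and $O(N_0\log(D/\delta))$ further uses of the channel, we are likely to obtain a $(4\delta',8\gamma)$-reader for $(X_vH)$ of cost $O(N_0/m)$.
\end{lemma}
\begin{proof}
We first check that $H$ is likely to be such that $R(g,H)$ satisfies \eqref{eq:energy} for Gaussian $g$. We have
\[
\E_g\|PR(g,H)Q\|_2^2=\|(I\otimes P)X(H\otimes I)Q\|_2^2 .
\]
For tame $H$ this is at most $64(a/m)\tr Q$. Next, $\|X(I\otimes v)\|_2^2\le4a$ for unit $v$. Applying (G2) to a reshaping of this matrix gives $\|(I\otimes v^\dagger)X(H\otimes I)\|_2^2\le16a$ for all $v\in\cV$. This quadratic form in $v$ is therefore at most $32a$ on the whole sphere, which gives the bound $32a\tr P$. Fix such an $H$.

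Let $\cA$ consist of the atoms $v(y\otimes v)^\dagger$, where $v\in\cV$ and $y$ belongs to a $\delta/(32a)$-net of the unit sphere of $\C^m$. Then $\log|\cA|=O(m\log(D/\delta))$. For a distribution $\nu$ on $\cA$, let $\cS_\nu$ be the procedure that averages $O(N_0/m)$ runs of Lemma~\ref{lem:measure}(a) with $\eta^2=\gamma\delta^2/4$. For $\alpha\sim\nu$, its mean square error in estimating $\langle\alpha,R(g,H)\rangle$, restricted to tame $g$, is at most $2\eta^2$. Hence it errs by more than $\delta$ with probability at most $\gamma$.

Run $S$ rounds. In round $t$, let $\nu_t(\alpha)$ be proportional to $2^{\ell_1(\alpha)+\dots+\ell_{t-1}(\alpha)}$. Draw a fresh $g$, and run both $\cS_{\nu_t}$ and the given reader on it. By \eqref{eq:entries}, they estimate the same quantities. Set $\ell_t(\alpha)=1$ if their estimates for $\alpha$ differ by more than $2\delta'$, and $\ell_t(\alpha)=0$ otherwise.

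Given the past, $\sum_\alpha\nu_t(\alpha)\ell_t(\alpha)$ has mean at most $2\gamma$. Therefore
\[
\E\sum_\alpha2^{\ell_1(\alpha)+\dots+\ell_S(\alpha)}\le|\cA|e^{2\gamma S}.
\]
Except with probability $|\cA|e^{-\gamma S}$, this sum is at most $e^{3\gamma S}$, and then $\sum_t\ell_t(\alpha)\le5\gamma S$ for every $\alpha$.

Let $p_t(\alpha)$ be the probability that $\cS_{\nu_t}$ errs on $\alpha$ by more than $3\delta'$. Then $p_t(\alpha)\le\E[\ell_t(\alpha)\mid\text{past}]+\gamma$. By the Azuma--Hoeffding inequality, except with a further probability $|\cA|e^{-2\gamma^2S}$,
\[
\frac1S\sum_tp_t(\alpha)\le7\gamma\quad\text{for every }\alpha\in\cA.
\]
Some $S=O(m\log(D/\delta))$ makes the total failure probability at most $e^{-m}$.

The new reader chooses $t$ uniformly, runs $\cS_{\nu_t}$, and rounds $y$ to the net. For tame $g$, rounding changes $g^\dagger X_vHy$ by at most $\delta$. The new reader never calls the old one, so its cost is $O(N_0/m)$.
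\end{proof}

\paragraph{Reading a whole matrix} When a reader fails, its error may be arbitrarily large. We correct these errors by reading in two bases.

\begin{lemma}\label{lem:read}
There is an absolute constant $\gamma_*>0$ with the following property. Suppose we have a $(\delta',\gamma_*)$-reader for $a\times m$ matrices $(F_v)$, where $m\ge m_0$. Let $K$ be an independent sketch of width $n\ge m$. Then $O(n)$ calls are likely to determine every $K^\dagger F_v$ to within $C\delta'$ in operator norm.
\end{lemma}
\begin{proof}
By adding Gaussian columns and rescaling, we may assume that $n/m$ exceeds a large absolute constant. For small $\gamma_*$, there is an $n\times n$ unitary $U$ in which every submatrix with at most $4\gamma_*n$ rows and columns has norm at most $1/2$. Indeed, for Haar $U$ and fixed unit vectors $x,x'$, the event $|x^\dagger Ux'|>1/4$ has probability at most $e^{-(n-1)/16}$. A union bound over supports and $1/4$-nets then suffices.

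Call the reader on the columns of $\sqrt nK$, and then on those of $\sqrt nKU$. Within each batch the columns are independent standard Gaussians. Hoeffding's inequality and a union bound make the following likely: for every $v\in\cV$ and every $y$ in a $1/2$-net, each batch contains at most $2\gamma_*n$ errors larger than $\delta'$.

For each $v$, choose a matrix $B$ that is consistent with the data in this sense. That is, for every $y$ in the net, the vectors $\sqrt nBy$ and $\sqrt nU^\dagger By$ agree with their batches to within $\delta'$ outside at most $2\gamma_*n$ coordinates. Such a matrix exists, since $K^\dagger F_v$ is one.

Let $x=(B-K^\dagger F_v)y$ with $y$ in the net. There are coordinate projectors $P,P'$ of rank at most $4\gamma_*n$ such that $\|(I-P)x\|\le2\delta'$ and $\|(I-P')U^\dagger x\|\le2\delta'$. Thus
\[
\|x\|\le\|P'U^\dagger Px\|+4\delta'\le\tfrac12\|x\|+4\delta'.
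\]
It follows that $\|B-K^\dagger F_v\|_\infty\le16\delta'$.
\end{proof}

\paragraph{Widening the sketch} A sketch of width $m$ captures a matrix to within $O(\delta)$ if its $2$-norm is $O(\delta\sqrt m)$. The matrices $X_v$ are too large for this, so we first split off a part that can be read directly.

\begin{lemma}\label{lem:split}
There is an experiment with $O(N_0)$ channel uses after which, with probability at least $0.99$, the following holds. For every $m\in[m_0,4a]$ we can compute Hermitian matrices $(W_v)_{v\in\cV}$ such that:
\begin{itemize}
\item[(i)] $Y_v:=X_v-X[W_v]$ satisfies $\|Y_v\|_2\le4\delta\sqrt m$;
\item[(ii)] for every sketch $K$ satisfying (G1), the family $(X[W_v]K)$ has a $(\delta,\gamma)$-reader of cost $O(N_0/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
The experiment estimates the quadratic form
\[
\Sigma(W)=\|X[W]\|_2^2+\eta_0^2\|W\|_2^2,\qquad\eta_0=\delta\sqrt{m_0}.
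\]
Draw $g,h$ independently and uniformly from the sphere of radius $\sqrt a$. Let $\tilde R$ be the average of $\lceil CD^2/\eta_0^2\rceil$ runs of Lemma~\ref{lem:measure}(c) for $R(g,h)$. By \eqref{eq:entries},
\[
\|X[W]\|_2^2\le\E|\langle W,\tilde R\rangle|^2\le\Sigma(W).
\]
The variable $\langle W,\tilde R\rangle$ has subexponential norm at most $C\sqrt{\Sigma(W)}$. For the term $g^\dagger X[W]h$, this holds because $g$ and $h$ are independent and subgaussian. For the measurement noise it follows from Bernstein's inequality: the variance is at most $\eta_0^2\|W\|_2^2$, and each summand is at most $C\eta_0^2\|W\|_2/a\le C\eta_0\|W\|_2$.

Let $\hat\Sigma(W)$ be $\eta_0^2\|W\|_2^2$ plus the empirical mean of $|\langle W,\tilde R\rangle|^2$ over $O(b^2\log^3D)$ independent copies. Apply (Cov) in coordinates in which $\Sigma$ is the identity. With probability at least $0.99$, we get $\frac12\Sigma\le\hat\Sigma\le3\Sigma$. Since $m_0\ge b$, this takes $O(N_0)$ uses.

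Now fix $m$ and put $\eta=\delta\sqrt m$. For each distribution $\nu$ on $\cV$, apply Lemma~\ref{lem:measure} with width $1$ to the atoms $vv^\dagger$. Write $V=Ca^3b\,\eta^{-2}\log^8D$ for its bound on $\E_\nu V_\nu$, and define
\[
f_\nu(v)=\eta^{-2}\,\hat\Sigma\big((\id-L_\nu)vv^\dagger\big)+V^{-1}V_\nu(vv^\dagger).
\]
The matrix $R(g,h)$ satisfies \eqref{eq:energy}, because $\|(I\otimes P)X(I\otimes Q)\|_2^2\le4a\min\{\tr P,\tr Q\}$. Lemma~\ref{lem:measure}(b) and $\eta_0\le\eta$ therefore give $\E_{v\sim\nu}f_\nu(v)\le7$.

It follows that some finite mixture $\pi$ of distributions satisfies $\E_{\nu\sim\pi}f_\nu(v)<8$ for all $v\in\cV$. Otherwise a separating hyperplane would give a distribution $\mu$ with $\E_{v\sim\mu}f_\nu(v)\ge8$ for every $\nu$, which fails at $\nu=\mu$. The functions $f_\nu$ are known to the learner, so finding $\pi$ needs no further uses.

Put $W'_v=\E_{\nu\sim\pi}L_\nu(vv^\dagger)$, and let $W_v$ be its Hermitian part. By convexity, $\Sigma(vv^\dagger-W'_v)\le16\eta^2$. As $Y_v$ is the Hermitian part of $X[vv^\dagger-W'_v]$, this proves (i).

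For (ii), let $g,h$ be any tame vectors. Running Lemma~\ref{lem:measure}(a) with $\nu\sim\pi$ gives unbiased estimates of all $g^\dagger X[W'_v]h$, each with second moment at most $8V$. With probability $1/2$, exchange $g$ and $h$ and conjugate the result. This gives the same guarantee for $g^\dagger X[W_v]h$.

Write $K=n^{-1/2}[h_1,\dots,h_n]$. For each $i$, average $t=\lceil16V/(\gamma\delta^2n)\rceil$ such runs on $(g,h_i)$. Combine the averages with coefficients $y_i/\sqrt n$. For tame $g$ and unit $y$, the result is unbiased for $g^\dagger X[W_v]Ky$, with variance at most $8V/(nt)\le\gamma\delta^2/2$. By Chebyshev's inequality this is a $(\delta,\gamma)$-reader. Its cost is $nt=O(a+V/\delta^2)=O(N_0/m)$.
\end{proof}

We condition on the success of this experiment. All sketches are drawn afterwards, so they are independent of the matrices $Y_v$.

\begin{lemma}\label{lem:widen}
Let $G,H,K$ be independent sketches of widths $m,m,n$ with $n\ge m$, and let $2\gamma\le\gamma_*$. Suppose we have $(O(\delta),\gamma)$-readers of cost $O(N_0/m)$ for $(X_vG)$ and $(X_vH)$, where $G$ and its reader are independent of $(H,K)$. With $O(N_0n/m)$ uses we are likely to obtain an $(O(\delta),4\gamma)$-reader for $(X_vK)$ of cost $O(N_0/m)$.
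\end{lemma}
\begin{proof}
Take $W_v$ and $Y_v$ from Lemma~\ref{lem:split} for this $m$. Subtracting the readers of Lemma~\ref{lem:split}(ii) gives $(O(\delta),2\gamma)$-readers for $(Y_vG)$ and $(Y_vH)$. Apply Lemma~\ref{lem:read} to the first of them, once with $K$ and once with $H$. Since $Y_v$ is Hermitian, taking adjoints gives matrices $\hat M_v$ with
\[
\|\hat M_v-G^\dagger M_v\|_\infty=O(\delta),\qquad M_v:=[\,Y_vK,\ -Y_vH\,].
\]
This takes $O(n)$ calls, hence $O(N_0n/m)$ uses. Below we apply (G2) and (G3) with a union bound over $\cV$.

By (G3) and Lemma~\ref{lem:split}(i), every $x$ with $\|x\|\le1$ satisfies
\[
\|K^\dagger Y_vx\|\le\tfrac32\|Y_vx\|+O(\delta)\le3\|H^\dagger Y_vx\|+O(\delta).
\]
So for every unit $y\in\C^n$, the minimax theorem gives
\begin{equation}\label{eq:exists}
\min_{\|y'\|\le3}\|Y_v(Ky-Hy')\|
=\max_{\|x\|\le1}\Big(\mathrm{Re}\,x^\dagger Y_vKy-3\|H^\dagger Y_vx\|\Big)=O(\delta).
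\end{equation}

We can also find such a $y'$. By (G2), $\|M_v\|_2=O(\delta\sqrt m)$. Since $G$ is independent of $M_v$, (G3) shows that every $x=(y,y')$ with $\|y\|=1$ and $\|y'\|\le3$ satisfies
\[
\tfrac12\|M_vx\|-O(\delta)\le\|\hat M_vx\|\le\tfrac32\|M_vx\|+O(\delta).
\]
Let $y'=y'(v,y)$ minimize $\|\hat M_v(y,y')\|$ over $\|y'\|\le3$. By \eqref{eq:exists}, $\|Y_v(Ky-Hy')\|=O(\delta)$.

For a fresh Gaussian $g$, write
\[
g^\dagger X_vKy=g^\dagger X[W_v]Ky+g^\dagger Y_vHy'+g^\dagger Y_v(Ky-Hy').
\]
The new reader estimates the first term by Lemma~\ref{lem:split}(ii). It estimates the second term with the reader for $(Y_vH)$, rescaled by $\|y'\|$. One call to each serves all pairs $(v,y)$. It drops the third term, which is $O(\delta)$ except with probability $\gamma$ by Chebyshev's inequality. The failure probabilities add up to $4\gamma$.
\end{proof}

\paragraph{Correctness} Put $\gamma_j=32^{j-k}\gamma_*$. We claim that \textsc{Build}$(j)$ returns a sketch $K$ of width $m_j$ with an $(O(\delta),\gamma_j)$-reader for $(X_vK)$ of cost $O(N_0/m_j)$.

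For $j=0$, average $O(D^2/\delta^2)$ runs of Lemma~\ref{lem:measure}(c) and use Chebyshev's inequality. This cost is $O(N_0/m_0)$. For $j\ge1$, Lemma~\ref{lem:widen} gives a reader with failure probability $4\gamma_{j-1}$ and cost $O(N_0/m_{j-1})$. Lemma~\ref{lem:boost} turns it into one with failure probability $32\gamma_{j-1}=\gamma_j$ and cost $O(N_0/m_j)$. Since $m_j/m_{j-1}\le8b^{1/k}$, these two steps take $O(b^{1/k}N_0\log(D/\delta))$ uses.

There are fewer than $2^{k+1}$ calls to \textsc{Build}, and each relies on a bounded number of likely events. Every sketch is Gaussian when we do not condition on the success of its reader, so we can take a union bound over all these events. For large $C_k$, they all hold with probability at least $0.9$.

The last application of Lemma~\ref{lem:read} takes $O(N_0)$ uses and gives every $K^\dagger X_vH$ to within $O(\delta)$. Both sketches have width $4a$, so their pseudoinverses have norm at most $4$ by (G1). Hence $\|\hat X_v-X_v\|_\infty\le C'_k\delta$ for all $v\in\cV$, with a constant $C'_k$.

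The true channel is a candidate in the final minimization. So the output satisfies $\|X'_v-X_v\|_\infty\le2C'_k\delta$ on $\cV$, and therefore $D\|J'-J\|_\times\le4C'_k\delta$. Take $\delta=\eps^2/(8C'_k)$. By Lemma~\ref{lem:norm}, the output is within $\eps$ of $\cN$ in diamond distance. The overall success probability exceeds $2/3$, and the total number of uses is $O(b^{1/k}N_0\log(D/\delta))$. This proves Theorem~\ref{thm:main}. \qed

\section{Conclusion and open questions}

For flat entanglement-breaking channels, at small constant error and for $b^2\le a\le b^{O(1)}$, ancillas and adaptivity together save a factor $b^{1-o(1)}$. No incoherent strategy saves more than $O(b)$, and either resource alone saves only a constant. Separability enters the algorithm only in its last step. For every flat channel, the earlier steps estimate all transition probabilities $v^\dagger\cN(uu^\dagger)v$ to within $\delta/b$ using $\tilde O_k(b^{1/k}(a^3b+a^2b^3)/\delta^4)$ measurements. This is an instance of the problem of learning expectation values raised in \cite{Ouf23}.

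We leave three questions open. Does Theorem~\ref{thm:main} hold for entanglement-breaking channels that are not flat? Is there a saving when $a=b$, where our algorithm gives none? And what is the right dependence on the error in the adaptive ancilla-assisted model, where our bounds are $\eps^{-6}$ and $\eps^{-8}$ in the regime of the separation?

\end{document}
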